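\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\topr}{\overset{P}{\to}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Spacings in a Correlated Normal Sample]{Spacings Around an Order Statistic\\ of a Correlated Normal Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the joint limiting distribution of a fixed number of spacings at prescribed ranks among $n$ jointly normal observations with standard marginals. The correlations are assumed to be bounded away from $\pm1$; no stationarity, mixing or eigenvalue condition is imposed. The central spacings have, at every quantile level, the same norming and the same i.i.d.\ exponential limit as in a random sample if and only if the mean squared correlation tends to zero. They are then asymptotically independent of the associated order statistics. For a stationary sequence with correlations bounded away from $\pm 1$, this condition is ergodicity. At intermediate and extreme ranks an i.i.d.\ exponential limit holds whenever the average squared correlation among the observations at and beyond those ranks tends to zero in probability. In particular, the limit holds at all ranks for every stationary normal sequence whose correlations tend to zero, however slowly.
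\end{abstract}
\maketitle

\section{Introduction}
For each $n$, let $X=(X_1,\ldots,X_n)$ be a normal vector with $N(0,1)$ marginals and correlation matrix $R=(\rho_{ij})$, which may change with $n$. We assume throughout that, for some fixed $\delta\in(0,1/2]$,
\begin{equation}\label{sep}
|\rho_{ij}|\le 1-\delta\qquad\text{for all } i\ne j \text{ and all } n.
\end{equation}
Let $X_{1:n}<\cdots<X_{n:n}$ be the order statistics and $D_k=X_{k+1:n}-X_{k:n}$ the spacings. The rank $k=k(n)$ may be (i) central, with $k/n\to p\in(0,1)$; (ii) intermediate, with $k/n\to1$ and $n-k\to\infty$; or (iii) extreme, with $n-k$ fixed. Lower ranks are covered by symmetry. For independent observations, Nagaraja, Bharath and Zhang (2015) described the spacings adjacent to $X_{k:n}$ in all three cases. With a normal parent, the normalized spacings become i.i.d.\ exponential, and in the first two cases they also become independent of $X_{k:n}$. We ask how much dependence this description can tolerate.

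In the central case the answer is exact. Under (\ref{sep}), the description holds at every level $p$, with unchanged norming, if and only if
\begin{equation}\label{mean}
\frac1{n^2}\sum_{i,j=1}^n\rho_{ij}^2\to0
\end{equation}
(Theorem \ref{central}). This comes from a general result (Theorem \ref{general}) for central and intermediate ranks. It requires, besides (\ref{sep}), only that the average squared correlation among the $n-k$ largest observations tend to zero in probability. One condition on $R$ that, together with (\ref{sep}), covers every rank including the extreme ones is
\begin{equation}\label{sparse}
\#\{(i,j):|\rho_{ij}|>\eta\}\le n^{1+o(1)}\qquad\text{for every }\eta>0
\end{equation}
(Corollary \ref{allranks}). Both (\ref{sep}) and (\ref{sparse}) hold for any stationary normal sequence whose correlations tend to zero.

For random samples, the subject goes back to Siddiqui (1960), Pyke (1965) and Weissman (1978). The related counts of observations near an order statistic were studied by Dembi\'nska et al.\ (2007) and Pakes (2009), among others. Work on dependent normal samples has mostly concerned the order statistic itself, or the observations near a \emph{nonrandom level}; see Leadbetter et al.\ (1983), Watts et al.\ (1982), Dehling and Taqqu (1989), and Bovier and Kurkova (2006). A \emph{prescribed rank} poses a different problem. A central spacing has order $1/n$, while under (\ref{mean}) the fluctuations of its location may tend to zero arbitrarily slowly. One must rule out that the rank selects an atypical part of the sample, and this does happen without (\ref{sep}). Nor need there be independent noise on which to condition, since $R$ may have rank $O(\log n)$. Both examples are in Section 8.1.

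Our method is to smooth the indicator of the $n-k$ largest observations over a short window around $X_{k:n}$, and to integrate by parts. The $2\times2$ Jacobians of the smoothed indicator factorize. This permits a downward induction on the size of a correlation, which shows that the observations in the window are nearly uncorrelated.

Section 2 collects the tools, and Section 3 proves the general result. Sections 4, 5 and 6 treat the central, intermediate and extreme cases, and each ends with a comparison to earlier work. Section 7 gives the limit laws of counts. Section 8 has examples, other marginal distributions, and concluding remarks.

We write $\phi$ and $\Phi$ for the standard normal pdf and cdf, and $z_p=\Phi^{-1}(p)$. The $Z_j$'s are i.i.d.\ Exp($1$) random variables (rvs). The index $\pi(a)$ is defined by $X_{\pi(a)}=X_{a:n}$. For $1\le k<n$ put
\[
m=n-k,\qquad T_k=\{\pi(k+1),\ldots,\pi(n)\},\qquad S_k=\sum_{i\in T_k}X_i,\qquad \lambda_k=ES_k,
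\]
and
\[
\Omega_k=\frac1{m^2}\sum_{i,j\in T_k}\rho_{ij}^2 .
\]
The number $\lambda_k$ will be the norming constant for $D_k$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$. The constants $c$ and $C$ are positive, may change from line to line, and do not depend on $n$ or on the window parameter $L$ introduced below. Terms $o(1)$ refer to $n\to\infty$ with $L$ fixed.

\section{Preliminaries}
\subsection{Integration by Parts}
In proving Theorems \ref{general} and \ref{extreme} we may take $R$ to be nonsingular. Indeed, replace $X$ by $\sqrt{1-t}\,X+\sqrt t\,X^*$, where $X^*$ is an independent standard normal vector. This preserves (\ref{sep}). For fixed $n$ there are almost surely no ties, and each $X_{k:n}$ and $D_k$ has a continuous cdf. So as $t\to0$, the permutation $\pi$ converges almost surely, each $\lambda_k$ converges, and the joint cdf of the order statistics and spacings converges uniformly. It is then enough to let $t=t_n\to0$ sufficiently fast. Accordingly, $X$ has a density in Sections 2 and 3.

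For a Lipschitz function $f$ on $\mathbb R^n$, put $\nabla_if=\sum_l\rho_{il}\,\partial f/\partial x_l$. Functions inside an expectation are evaluated at $X$.

\begin{lemma}\label{ibp}
Let $f,g:\mathbb R^n\to\mathbb R$ and $w:\mathbb R^n\to\mathbb R^n$ be bounded and Lipschitz, and let $\partial w$ be the Jacobian matrix of $w$. Then
\begin{align}
E[X_if]&=E[\nabla_if],\label{first}\\
E[\nabla_if\,\nabla_jg-\nabla_jf\,\nabla_ig]&=E[f\,(X_i\nabla_jg-X_j\nabla_ig)],\label{jac}\\
E\Big(w\cdot X-\sum_i\nabla_iw_i\Big)^2&=E[w^{\top}Rw]+E\tr\{(R\,\partial w)^2\}.\label{second}
\end{align}
\end{lemma}
\begin{proof}
Formula (\ref{first}) is that of Stein (1981), and (\ref{second}) is Theorem 2.1 of Bellec and Zhang (2021), both after a linear change of variables. If $g$ is smooth with bounded derivatives, apply (\ref{first}) to $f\nabla_jg$ with index $i$ and to $f\nabla_ig$ with index $j$. On subtracting, the second derivatives cancel and (\ref{jac}) results. The general case follows by mollifying $g$ and using dominated convergence.
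\end{proof}

We also use the Gaussian Poincar\'e inequality and Sudakov's lower bound (Boucheron et al., 2013), and Slepian's lemma (Leadbetter et al., 1983, Chapter 4). The first of these, with the Cauchy--Schwarz inequality, gives
\begin{equation}\label{poincare}
\Var S_k\le E\sum_{i,j\in T_k}\rho_{ij}\le m^2E\sqrt{\Omega_k}.
\end{equation}

\subsection{The Norming Constants}
\begin{lemma}\label{size}
Assume $\liminf k/n>0$ and put $\ell=\sqrt{\log(en/m)}$.
\begin{itemize}
\item[(a)] For any rvs $w_i\in[0,1]$ with sum $m$, $E\sum_iw_iX_i^4\le Cm\ell^4$. Also, $EX_{k:n}^4\le C\ell^4$.
\item[(b)] $\lambda_k\asymp m\ell$.
\item[(c)] If $m\to\infty$, then $\lambda_{k+j}/\lambda_k\to1$ for every fixed integer $j$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $E\sum_i w_iX_i^4\le mt^4+nE[X_1^4;|X_1|>t]\le mt^4+Cne^{-t^2/4}$; take $t=2\ell$. Considering the two possible signs of $X_{k:n}$ gives $X_{k:n}^4\le m^{-1}\sum_{i\in T_k}X_i^4+k^{-1}\sum_{i\le n}X_i^4$, and the second claim follows.

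(b) The upper bound follows from (a) and H\"older's inequality. If $m\le n/2$, choose $m$ disjoint blocks of $\lfloor n/m\rfloor\ge2$ indices. Then $S_k$ is at least the sum of the block maxima. By (\ref{sep}) and Sudakov's bound, each of these has mean at least $c\ell$. If $m>n/2$, use the identity $\lambda_k=\lambda_{n-k}$, which holds because $X$ and $-X$ have the same law.

(c) The ratio $\lambda_k/(n-k)$ is nondecreasing in $k$, and hence $\lambda_k/k=\lambda_{n-k}/k$ is nonincreasing. Thus $(m-1)/m\le\lambda_{k+1}/\lambda_k\le(k+1)/k$.
\end{proof}

\subsection{A Window Around an Order Statistic}
Fix $L\ge1$, and write $\lambda=\lambda_k$, $T=T_k$ and $\eps=L/\lambda$. Let $w=w(X)$ be the Euclidean projection of $X/\eps$ onto the polytope $\{w\in[0,1]^n:\sum_iw_i=m\}$. It is a Lipschitz, piecewise affine function of $X$. By the Lagrange conditions,
\begin{equation}\label{wdef}
w_i=\psi\{(X_i-\theta)/\eps\},\qquad \psi(t)=\min\{1,\max(0,t)\},
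\end{equation}
where $\theta=\theta(X)$ makes the sum equal to $m$. We call $A=\{i:0<w_i<1\}$ the \emph{window}, and put
\[
Q=|A|,\qquad H=\sum_{i,j\in A,\ i\ne j}\rho_{ij}^2,\qquad b_l=\frac1Q\sum_{i\in A}\rho_{li},\qquad B=\sum_i\nabla_iw_i,
\]
with $b_l=0$ if $A$ is empty. Finally, let $v=\one_T-w$.

\begin{lemma}\label{window}
The following statements hold, almost surely where appropriate.
\begin{itemize}
\item[(a)] The window is empty or consists of the indices of a block of consecutive ranks that includes $k$ and $k+1$. The $X_i$, $i\in A$, lie within $\eps$ of each other. The vector $v$ vanishes off $A$, and $|v\cdot X|\le2\eps m$.
\item[(b)] $\partial w=\Pi/\eps$, where $\Pi$ is the orthogonal projection onto the vectors that vanish off $A$ and sum to zero. Hence
\begin{equation}\label{deriv}
\eps\nabla_lw_i=\one\{i\in A\}(\rho_{li}-b_l).
\end{equation}
\item[(c)] $\delta Q/2\le\eps B\le Q$ and $EQ\le2L/\delta$.
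\end{itemize}
\end{lemma}
\begin{proof}
(a) By (\ref{wdef}), the $w_i$ are ordered as the $X_i$ are. If $A$ is empty, then $w=\one_T$. Otherwise $\#\{i:w_i=1\}<m<\#\{i:w_i>0\}$, which gives the claims on $A$ and on the support of $v$. As $\sum v_i=0$, we get $|v\cdot X|=|\sum_{i\in A}v_i(X_i-\theta)|\le\eps\sum|v_i|\le2\eps m$.

(b) Off a Lebesgue null set, $A$ and $\{i:w_i=1\}$ are locally constant. If $A$ is nonempty, $\theta$ is then locally equal to $Q^{-1}\sum_{i\in A}X_i$ plus a constant. Now differentiate (\ref{wdef}).

(c) By (\ref{deriv}), $\eps B=\sum_{i\in A}(1-b_i)$. For $i\in A$, (\ref{sep}) gives $1-b_i\ge\delta(Q-1)/Q\ge\delta/2$. Also $\sum_{i\in A}b_i\ge0$, because $R$ is nonnegative definite. Lastly, (\ref{first}) gives $EB=E[w\cdot X]\le ES_k=\lambda$.
\end{proof}

\section{Spacings Around a Non-Extreme Order Statistic}
Call a sequence of ranks $k$ \emph{admissible} if
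\begin{equation}\label{adm}
n-k\to\infty,\qquad \liminf k/n>0,\qquad \Omega_k\topr0 .
\end{equation}
Call $k$ and $k'$ \emph{comparable} if $n-k\asymp n-k'$. By Lemma \ref{size}, comparable admissible sequences have $\lambda_k\asymp\lambda_{k'}\to\infty$. If $k$ is admissible, then so is $k+j$ for every fixed integer $j$. A prime marks an object of Section 2.3 formed with $k'$ in place of $k$ and with the same $L$.

\subsection{Correlations Within a Window}
For $i\ne j$ define
\[
J_{ij}=\eps\eps'\,(\nabla_iw_i\,\nabla_jw'_j-\nabla_jw_i\,\nabla_iw'_j).
\]
By (\ref{deriv}),
\begin{equation}\label{J}
J_{ij}=\one\{i\in A,\,j\in A'\}\,\big\{(1-b_i)(1-b'_j)-(\rho_{ij}-b_j)(\rho_{ij}-b'_i)\big\}.
\end{equation}
We first show that these Jacobians have small means on correlated pairs.

\begin{lemma}\label{jsmall}
Let $k$ and $k'$ be admissible and comparable, possibly equal. Then $U=\sum_{i,j}\rho_{ij}^2w_iw_j$ satisfies $EU=o(m^2)$, and
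\[
\sum_{i\ne j}\rho_{ij}^2\,|EJ_{ij}|\le o(1)\,\{E(Q'+H')\}^{1/2}.
\]
\end{lemma}
\begin{proof}
Since $\sum_i|v_i|\le Q$, we have $U\le m^2\Omega_k+2mQ$. The first claim follows from (\ref{adm}), the bound $\Omega_k\le1$, and Lemma \ref{window}(c).

Put $y_i=|X_i|+|X_{k':n}|+1$. For large $n$ we have $\eps'\le1$, and so $|X_i|+|X_j|\le y_i$ whenever $j\in A'$. By (\ref{jac}) and (\ref{deriv}),
\[
|EJ_{ij}|\le2\eps\,E[w_iy_i\one\{j\in A'\}].
\]
The matrix $(\rho_{ij}^2)$ is nonnegative definite, by Schur's product theorem. The Cauchy--Schwarz inequality for the associated bilinear form gives
\[
\sum_{i\ne j}\rho_{ij}^2|EJ_{ij}|\le2\eps\Big\{E\sum_{i,j}\rho_{ij}^2w_iw_jy_iy_j\Big\}^{1/2}\{E(Q'+H')\}^{1/2}.
\]
The double sum in braces is at most $U^{1/2}\sum_iw_iy_i^2$. By Lemma \ref{size}, its mean is at most
\[
(EU)^{1/2}\Big(m\,E\sum_iw_iy_i^4\Big)^{1/2}=o(m)\,O(m\ell^2)=o(\lambda^2).
\]
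As $\eps\lambda=L$ is fixed, the proof is complete.
\end{proof}

The $J_{ij}$ can take either sign, so a small mean does not by itself make correlated pairs rare in the window. The next lemma overcomes this and is the main step of the paper.

\begin{lemma}\label{local}
Let $k$ be admissible.
\begin{itemize}
\item[(a)] For fixed $L$, $E[H;\,Q\ge3]\to0$.
\item[(b)] For fixed $L$, $EQ^2$ is bounded in $n$. Moreover, each of
\[
\lambda^{-2}E(w\cdot X-B)^2,\qquad E(B/\lambda-1)^2,\qquad P(Q\le L/2)
\]
has upper limit at most $C/L$, where $C$ depends only on $\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $k'=k$. The expression in braces in (\ref{J}) then factorizes as $(1-\rho_{ij})(1+\rho_{ij}-b_i-b_j)$. Thus $J_{ij}=(1-\rho_{ij})G_{ij}$, where
\begin{equation}\label{G}
G_{ij}=\one\{i,j\in A\}\,\frac1Q\sum_{l\in A\setminus\{i,j\}}(1+\rho_{ij}-\rho_{il}-\rho_{jl}).
\end{equation}
The terms $l=i$ and $l=j$ have been omitted because they are zero. In particular, $G_{ij}=0$ when $Q\le2$. By (\ref{sep}) and Lemma \ref{jsmall},
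\begin{equation}\label{tau}
\tau:=\sum_{i\ne j}\rho_{ij}^2|EG_{ij}|\le o(1)\{E(Q+H)\}^{1/2}.
\end{equation}
For $q>0$ let
\[
\nu(q)=E\big[\#\{(i,j)\in A^2:i\ne j,\ \rho_{ij}>q\};\,Q\ge3\big].
\]
Let $\kappa_{ij}\in[0,1]$, $i\ne j$, be nonrandom weights that vanish unless $1+\rho_{ij}-2q\ge\delta/2$. Every summand in (\ref{G}) is at least $-2$. So when $\kappa_{ij}>0$, the summand is at least
\[
\delta/2-3\cdot\one\{\rho_{il}>q\}-3\cdot\one\{\rho_{jl}>q\}.
\]
Multiply by $\kappa_{ij}/Q$ and sum over distinct $i,j,l\in A$. For $Q\ge3$ we have $(Q-2)/Q\ge1/3$, and an ordered pair can be completed to a triple in fewer than $Q$ ways. Taking expectations, we obtain
\begin{equation}\label{step}
\frac\delta6\,E\Big[\sum_{i,j\in A,\ i\ne j}\kappa_{ij};\,Q\ge3\Big]\le\sum_{i\ne j}\kappa_{ij}|EG_{ij}|+6\nu(q).
\end{equation}

Put $q_0=1-\delta$ and $q_{a+1}=\max(q_a-\delta/2,\ \delta/4)$. By (\ref{sep}), $\nu(q_0)=0$. If $\rho_{ij}>q_{a+1}$, then $1+\rho_{ij}-2q_a\ge1-q_a-\delta/2\ge\delta/2$. We may therefore use (\ref{step}) with $q=q_a$ and $\kappa_{ij}=\one\{\rho_{ij}>q_{a+1}\}\le16\rho_{ij}^2/\delta^2$. This gives
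\[
\nu(q_{a+1})\le C\{\tau+\nu(q_a)\}.
\]
After at most $2/\delta$ steps we arrive at $\nu(\delta/4)\le C\tau$.

For $q=\delta/4$, every pair satisfies $1+\rho_{ij}-2q\ge\delta/2$, because $\rho_{ij}\ge-1+\delta$. One more use of (\ref{step}), now with $\kappa_{ij}=\rho_{ij}^2$, shows that $h:=E[H;Q\ge3]\le C\tau$. Since $H\le2$ when $Q\le2$, (\ref{tau}) and Lemma \ref{window}(c) yield $h\le o(1)(2L/\delta+2+h)^{1/2}$. Hence $h\to0$.

(b) We have $w^\top Rw\le mU^{1/2}$, whose mean is $o(m^2)=o(\lambda^2)$. Further, $\tr\{(R\Pi)^2\}$ is the squared Frobenius norm of $\Pi R\Pi$, and so is at most $\sum_{i,j\in A}\rho_{ij}^2=Q+H$. From (\ref{second}) and part (a),
\[
\lambda^{-2}E(w\cdot X-B)^2\le o(1)+L^{-2}E(Q+H)\le o(1)+L^{-2}(2L/\delta+2).
\]
Next, $w\cdot X=S_k-v\cdot X$. Here $S_k/\lambda\to1$ in mean square by (\ref{poincare}), and $|v\cdot X|\le2\eps m=o(\lambda)$. This gives the bound for $E(B/\lambda-1)^2$. The claims on $Q$ follow, since Lemma \ref{window}(c) gives $LB/\lambda\le Q\le(2L/\delta)B/\lambda$.
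\end{proof}

\subsection{Correlations Between Two Ranks}
\begin{lemma}\label{two}
Let $k$ and $k'$ be admissible and comparable.
\begin{itemize}
\item[(a)] $\one\{k\ne k'\}\,\rho_{\pi(k)\pi(k')}\topr0$.
\item[(b)] For fixed $L$, the rv $e(k,k')=\sum_{i\in A,\ i\ne\pi(k')}|\rho_{i\pi(k')}|$ has mean tending to $0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\Gamma$ be the sum of $\rho_{ij}^2$ over $i\in A$, $j\in A'$, $i\ne j$. Write $\rho_{ij}=\langle u_i,u_j\rangle$ for unit vectors $u_i$. The largest eigenvalue of $(\rho_{ij})_{i,j\in A}$ is at most $\sigma=1+\sqrt H$. Consequently $\sum_{i\in A}\rho_{li}^2\le\sigma$ for every $l$, and therefore
\begin{equation}\label{bessel}
Qb_l^2\le\sigma,\qquad Q'(b'_l)^2\le\sigma',\qquad \Gamma\le\min(Q\sigma',\,Q'\sigma).
\end{equation}
Let $\mathcal G$ be the event that $Q\ge16\sigma/\delta^2$ and $Q'\ge16\sigma'/\delta^2$. On $\mathcal G$ all $|b_l|$ and $|b'_l|$ are at most $\delta/4$. The expression in braces in (\ref{J}) is then at least
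\[
(1-\delta/4)^2-(1-3\delta/4)^2\ge\delta/2 .
\]
Off $\mathcal G$ that expression is at least $-4$, and (\ref{bessel}) gives $\Gamma\le C\sigma\sigma'\le C(2+H+H')$. Hence
\[
\frac\delta2\,E\Gamma\le\sum_{i\ne j}\rho_{ij}^2\,EJ_{ij}+C\{P(\mathcal G^c)+EH+EH'\}.
\]
The sum on the right is $o(1)$ by Lemmas \ref{jsmall} and \ref{local}. We also have $EH\le o(1)+2P(Q=2)$ and
\[
P(Q<16\sigma/\delta^2)\le P(H>1)+P(Q<32/\delta^2),
\]
and the same bounds hold with primes. Thus Lemma \ref{local}(b) gives $\lim_{L\to\infty}\limsup_nE\Gamma=0$. If $k\ne k'$, Lemma \ref{window}(a) shows that $\rho^2_{\pi(k)\pi(k')}\le\Gamma+\one\{QQ'=0\}$. The left side does not depend on $L$, and (a) follows.

(b) For every positive integer $M$, Lemma \ref{window}(a) gives
\[
e(k,k')\le Q\one\{Q>M\}+\sum_{|j|\le M,\ k+j\ne k'}|\rho_{\pi(k+j)\pi(k')}| .
\]
The mean of the sum tends to $0$ by (a). The mean of the first term is at most $EQ^2/M$. Let $n\to\infty$ and then $M\to\infty$.
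\end{proof}

\subsection{Joint Distribution of Spacings and Order Statistics}
Our assumptions do not provide a limit law for $X_{k:n}$. We need only that it is spread over a range much longer than one spacing.

\begin{lemma}\label{anti}
If $k$ is admissible, then $P\{0<\lambda_k(X_{k:n}-x_n)<1\}\to0$ for every real sequence $x_n$.
\end{lemma}
\begin{proof}
Call the event $I$, and let $f=\psi\{\lambda(X_{k:n}-x_n)\}$. Fix a positive integer $M$, and use superscripts $\pm$ for objects formed with the ranks $k\pm M$. Applying (\ref{first}) to $fw_i^\pm$ and summing over $i$, we get
\[
E[f\,(w^\pm\cdot X-B^\pm)]=\lambda\,E[(Rw^\pm)_{\pi(k)};\,I].
\]
Let $g=w^--w^+$. By subtraction and Lemmas \ref{size}(c) and \ref{local}(b),
\[
\limsup_n\big|E[(Rg)_{\pi(k)};\,I]\big|\le CL^{-1/2},
\]
where $C$ does not depend on $M$. The entries of $g$ lie in $[-1,1]$ and vanish outside $A^-\cup A^+\cup\{\pi(a):|a-k|\le M\}$. So Lemma \ref{two} gives $E|(Rg)_{\pi(k)}-g_{\pi(k)}|\to0$. Moreover, $g_{\pi(k)}=1$ unless $\pi(k)\in A^-\cup A^+$. That event requires $\max(Q^-,Q^+)>M$, and has probability at most $4L/(\delta M)$. Therefore
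\[
\limsup_nP(I)\le CL^{-1/2}+8L/(\delta M).
\]
Let $M\to\infty$ and then $L\to\infty$.
\end{proof}

We are ready for the general result. The ranks in it may be adjacent or far apart.

\begin{theorem}\label{general}
Assume (\ref{sep}). For fixed $d$, let $k_1,\ldots,k_d$ be distinct ranks that satisfy (\ref{adm}) and are mutually comparable. Put $W_j=\lambda_{k_j}D_{k_j}$. Then
\begin{equation}\label{limit}
P(X_{k_j:n}\le x_j,\ W_j\le y_j,\ j\le d)-P(X_{k_j:n}\le x_j,\ j\le d)\prod_{j=1}^d(1-e^{-y_j})\to0,
\end{equation}
uniformly in $x_j\in\mathbb R$ and $y_j\ge0$. Thus $(W_1,\ldots,W_d)\tod(Z_1,\ldots,Z_d)$, and the spacings are asymptotically independent of $(X_{k_1:n},\ldots,X_{k_d:n})$.
\end{theorem}
\begin{proof}
Let the $x_j$ depend on $n$ in any way, and fix $t_1,\ldots,t_d\ge0$. Define
\[
\chi=\prod_{j=1}^d\big[1-\psi\{\lambda_{k_j}(X_{k_j:n}-x_j)\}\big],\qquad
\Psi=\chi\prod_{j=2}^de^{-t_jW_j},\qquad f=(1-e^{-t_1W_1})\Psi .
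\]
Form the window at $k=k_1$. The set $T$ changes only where $D_k=0$, and $f$ vanishes there. So each $fv_i$ is a bounded Lipschitz function of $X$. Apply (\ref{first}) to it and sum over $i$. With $\nabla_v=\sum_iv_i\nabla_i$, the result is
\begin{equation}\label{stein}
E[f\,(B+v\cdot X)]=E[\nabla_vf].
\end{equation}
By Lemmas \ref{window}(a) and \ref{local}(b), the left side divided by $\lambda$ differs from $Ef$ by at most $CL^{-1/2}+o(1)$.

For the right side, note that $\nabla_vX_{a:n}=(Rv)_{\pi(a)}$, which differs from $v_{\pi(a)}$ by at most $e(k,a)$. Also
\[
v_{\pi(a+1)}-v_{\pi(a)}=\one\{a=k\}-(w_{\pi(a+1)}-w_{\pi(a)}),
\]
and the last difference lies in $[0,D_a/\eps]$ by (\ref{wdef}). It follows that
\begin{equation}\label{err}
\big|\lambda^{-1}\nabla_vW_j-\one\{j=1\}\big|\le W_j/L+C\{e(k,k_j)+e(k,k_j+1)\}.
\end{equation}
In $\nabla_vf$, the coefficient of $\nabla_vW_j$ is at most $t_je^{-t_jW_j}$ in absolute value. Since $t_jW_je^{-t_jW_j}\le1$, Lemma \ref{two}(b) shows that each error (\ref{err}) contributes at most $1/L+o(1)$ to $\lambda^{-1}E[\nabla_vf]$. Further, by Lemmas \ref{two}(b) and \ref{anti},
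\[
\lambda^{-1}E|\nabla_v\chi|\le C\sum_{j=1}^d\big[P\{0<\lambda_{k_j}(X_{k_j:n}-x_j)<1\}+Ee(k,k_j)\big]\to0 .
\]
Thus (\ref{stein}) gives
\[
\limsup_n\big|Ef-t_1E[e^{-t_1W_1}\Psi]\big|\le CL^{-1/2}+d/L .
\]
The left side does not depend on $L$, so it is zero. In other words,
\begin{equation}\label{peel}
E[e^{-t_1W_1}\Psi]-(1+t_1)^{-1}E\Psi\to0 .
\end{equation}

The same argument removes the factors with $j=2,\ldots,d$ one at a time. Let $\mathcal E_n=\{X_{k_j:n}\le x_j,\ j\le d\}$. By Lemma \ref{anti}, $E|\chi-\one_{\mathcal E_n}|\to0$, and hence
\[
E\big[e^{-\sum_jt_jW_j};\,\mathcal E_n\big]-P(\mathcal E_n)\prod_{j=1}^d(1+t_j)^{-1}\to0 .
\]
Consider any subsequence along which $P(\mathcal E_n)$ has a limit $\alpha$. By the continuity theorem for Laplace transforms, the measures $P(\mathcal E_n\cap\{(W_1,\ldots,W_d)\in\cdot\,\})$ converge weakly to $\alpha$ times the law of $(Z_1,\ldots,Z_d)$. The limiting distribution function is continuous, so the convergence of distribution functions is uniform. As the sequences $x_j$ were arbitrary, (\ref{limit}) follows.
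\end{proof}

\section{The Central Case}
\subsection{A Necessary and Sufficient Condition}
At central ranks, admissibility follows from (\ref{mean}) and the norming constants can be identified. There is also a converse.

\begin{theorem}\label{central}
Under (\ref{sep}), the following statements are equivalent.
\begin{itemize}
\item[(a)] $n^{-2}\sum_{i,j}\rho_{ij}^2\to0$.
\item[(b)] For every fixed $d$ and all distinct ranks $k_1,\ldots,k_d$ with $k_j/n\to p_j\in(0,1)$, the conclusion (\ref{limit}) holds uniformly with $W_j=n\phi(z_{p_j})D_{k_j}$. The $p_j$ need not be distinct.
\item[(c)] For every $p\in(0,1)$, $n\phi(z_p)D_{\lceil np\rceil}\tod Z_1$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a), and let $k/n\to p\in(0,1)$. Then $\Omega_k\le m^{-2}\sum_{i,j\le n}\rho_{ij}^2\to0$. So all central ranks are admissible, and they are mutually comparable. By Theorem \ref{general}, (b) will follow once we show that $\lambda_k/n\to\phi(z_p)$.

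If $Eg(X_1)^2<\infty$, the Hermite expansion of $g$ shows that the covariance of $g(X_i)$ and $g(X_j)$ is at most $|\rho_{ij}|\Var g(X_1)$. Hence $n^{-1}\sum_ig(X_i)\to Eg(X_1)$ in mean square. Taking indicators for $g$ gives $X_{k:n}\topr z_p$. Consequently
\[
\frac{S_k}n=\frac mnX_{k:n}+\frac1n\sum_i(X_i-X_{k:n})^+\topr(1-p)z_p+E(X_1-z_p)^+=\phi(z_p).
\]
Since $E(S_k/n)^2\le1$, the means converge as well.

Clearly (b) implies (c). Assume (c), and put $\xi_n(u)=X_{\lceil nu\rceil:n}$ and $\mu_n(u)=E\xi_n(u)$ for $0<u<1$. If $0<a<b<1$, two applications of Fatou's lemma give
\[
\liminf_n\{\mu_n(b)-\mu_n(a)\}\ge\int_a^b\liminf_n\,nED_{\lceil nu\rceil}\,du\ge\int_a^b\frac{du}{\phi(z_u)}=z_b-z_a .
\]
As $\int_0^1\mu_n=0$, a third application gives
\[
\liminf_n\int_0^1\mu_n^2=\liminf_n\iint_{a<b}\{\mu_n(b)-\mu_n(a)\}^2\,da\,db\ge\iint_{a<b}(z_b-z_a)^2\,da\,db=1 .
\]
On the other hand, $\int_0^1\xi_n^2=n^{-1}\sum_iX_i^2$ has mean $1$. Therefore
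\[
0\le E\int_0^1(\xi_n-\mu_n)^2=1-\int_0^1\mu_n^2\to0,
\]
and so $n^{-1}\sum_iX_i^2\topr1$. This average has a bounded fourth moment, so its variance tends to zero. That variance equals $2n^{-2}\sum_{i,j}\rho_{ij}^2$, which proves (a).
\end{proof}

Now let $\rho_{ij}=r_{|i-j|}$ be the correlations of a stationary normal sequence. By Wiener's lemma, (\ref{mean}) holds exactly when the spectral measure has no atoms. This in turn is equivalent to ergodicity (Maruyama, 1949). We have obtained the following.

\begin{corollary}\label{ergodic}
A stationary standard normal sequence with $\sup_{j\ge1}|r_j|<1$ satisfies (b) of Theorem \ref{central} if and only if it is ergodic.
\end{corollary}

\subsection{Remarks on the Central Case}
Take the ranks $k-s,\ldots,k+r-1$ in Theorem \ref{central}(b). The order statistics to the left and right of $X_{k:n}$ then form, in the limit, two independent Poisson processes that are independent of $X_{k:n}$. For a random sample, these are Theorems 1(a) and 2(a) of Nagaraja et al.\ (2015). Taking distinct $p_j$ extends Theorem 5.1 of Pyke (1965). Those proofs use the exact joint law of uniform order statistics, which is not available here.

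Azriel and Schwartzman (2015) showed that vanishing average correlation is necessary and sufficient for the empirical cdf of a normal sample to converge to $\Phi$. The law of large numbers in our proof is the sufficiency half of their result. Theorem \ref{central} says that, under (\ref{sep}), this macroscopic property already determines the law of the sample at scale $1/n$, at every individual central rank.

Poisson limits near a nonrandom level have been proved for correlated normal energies by Bovier and Kurkova (2006) and Ben Arous et al.\ (2008), through moment calculations. Such limits do not by themselves determine the law at a given rank. The same distinction is familiar for the eigenvalues of random matrices; see Tao (2013).

\section{The Intermediate Case}
Theorem \ref{general} applies to every upper intermediate rank with $\Omega_k\topr0$. We now verify this condition, and find $\lambda_k$, under (\ref{sparse}). The next lemma allows $m$ to stay bounded, so that it also serves in Section 6.

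\begin{lemma}\label{tail}
Assume (\ref{sep}) and (\ref{sparse}). Let $m=n-k\ge1$, $m/n\to0$, and $z=z_{k/n}$.
\begin{itemize}
\item[(a)] $X_{k:n}/z\topr1$ and $\lambda_k\sim n\phi(z)\sim m\sqrt{2\log(n/m)}$.
\item[(b)] $m^{-2}\sum_{i,j\in T_k,\ i\ne j}\rho_{ij}^2\topr0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Recall that $z^2\sim2\log(n/m)$ and $n\phi(z)\sim mz$. From $S_k\le mz+\sum_i(X_i-z)^+$ we get $\lambda_k\le n\phi(z)$. For $\zeta>0$, Markov's inequality gives $P\{X_{k:n}>(1+\zeta)z\}\le(n/m)\{1-\Phi((1+\zeta)z)\}\to0$.

For the lower bounds, fix $\eta\in(0,1)$ and join $i\ne j$ by an edge if $|\rho_{ij}|>\eta$. By (\ref{sparse}), there is an integer $K=n^{o(1)}$ such that at least $n/2$ indices have degree less than $K$. Greedy coloring divides these indices into $K$ classes, with no edge inside a class. Cut each class into blocks of size $b=\lfloor n/(2K+8m)\rfloor$. There are at least $n/(2b)-K\ge4m$ complete blocks; keep $4m$ of them. Considering $m\ge K$ and $m<K$ separately shows that $\log b\sim\log(n/m)$.

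By Slepian's lemma, each block maximum is stochastically larger than
\[
\sqrt{1-\eta}\,\max(N_1,\ldots,N_b)+\sqrt\eta\,N_0,
\]
where the $N_i$ are i.i.d.\ $N(0,1)$. Divided by $z$, this rv tends to $\sqrt{1-\eta}$ in probability, and so does its mean. Adding the maxima of $m$ blocks gives $\liminf\lambda_k/(mz)\ge\sqrt{1-\eta}$. By Markov's inequality, with probability tending to one at least $2m\ge m+1$ block maxima exceed $(1-\eta)z$, and then $X_{k:n}>(1-\eta)z$. Let $\eta\to0$.

(b) Choose $\zeta,c\in(0,1)$ with $2(1-\zeta)^2/(2-\delta)>1+c$, and put $y=(1-\zeta)z$. For $i\ne j$ and large $n$, (\ref{sep}) gives
\[
P(X_i>y,\,X_j>y)\le P(X_i+X_j>2y)\le e^{-y^2/(2-\delta)}\le(m/n)^{1+c}.
\]
So the expected number of edges with both observations above $y$, divided by $m^2$, is at most $n^{o(1)}m^{c-1}n^{-c}\to0$. By (a), $P(X_{k:n}>y)\to1$. The pairs that are not edges contribute at most $\eta^2$ to the quantity in (b), and $\eta$ is arbitrary.
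\end{proof}

When $m\to\infty$, part (b) gives $\Omega_k\topr0$. Theorem \ref{general} now yields the following result.

\begin{theorem}\label{intermediate}
Assume (\ref{sep}) and (\ref{sparse}). For fixed $d$, let $k_1,\ldots,k_d$ be distinct, mutually comparable ranks with $n-k_j\to\infty$ and $k_j/n\to1$. Then (\ref{limit}) holds uniformly with $W_j=n\phi(z_{k_j/n})D_{k_j}$.
\end{theorem}

\subsection{Remarks on the Intermediate Case}
For adjacent ranks in a random sample, this is the normal case of Theorem 3 of Nagaraja et al.\ (2015). Watts et al.\ (1982) obtained the classical limit for the intermediate order statistic of a stationary normal sequence when the correlations decay like a suitable power. Theorem \ref{intermediate} needs no rate of decay, and no relation between the correlations and the growth of $n-k$. It should be noted that $X_{k:n}$ itself need not have its classical limit. If all correlations equal $\rho_n\to0$, then (\ref{sparse}) holds, but $X_{k:n}$ contains an independent $N(0,\rho_n)$ term. When $\rho_n$ decreases slowly, this term dominates the usual fluctuations.

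\section{The Upper Extreme Case}
When $n-k$ is fixed, $T_k$ has bounded size and no window is needed.

\begin{theorem}\label{extreme}
Assume (\ref{sep}) and fix $d$. If $\rho_{\pi(a)\pi(b)}\topr0$ for $n-d\le a<b\le n$, then
\[
(\lambda_{n-1}D_{n-1},\ldots,\lambda_{n-d}D_{n-d})\tod(Z_1,\ldots,Z_d).
\]
In particular, under (\ref{sep}) and (\ref{sparse}),
\[
\sqrt{2\log n}\,(D_{n-1},D_{n-2},\ldots,D_{n-d})\tod(Z_1,Z_2/2,\ldots,Z_d/d).
\]
\end{theorem}
\begin{proof}
Put $W_j=\lambda_{n-j}D_{n-j}$ and fix $t_1,\ldots,t_d\ge0$. For a given $j$, let $k=n-j$, $\Psi=\prod_{i>j}e^{-t_iW_i}$ and $f=(1-e^{-t_jW_j})\Psi$. Take $v=\one_{T_k}$. The argument that gave (\ref{stein}) now gives $E[fS_k]=E[\nabla_vf]$.

By Lemma \ref{size}, $\lambda_{n-1},\ldots,\lambda_{n-d}$ are all of order $\sqrt{\log n}$. By (\ref{poincare}), $\Var S_k\le d^2$. So $\lambda_k^{-1}E[fS_k]=Ef+o(1)$. For $n-d\le a<n$, the hypothesis shows that $\nabla_vD_a-\one\{a=k\}$ tends to zero in probability, and this difference is bounded. So $\lambda_k^{-1}E[\nabla_vf]=t_jE[e^{-t_jW_j}\Psi]+o(1)$. This is (\ref{peel}) with $j$ in place of $1$. Using it for $j=1,\ldots,d$ shows that the joint Laplace transform tends to $\prod_j(1+t_j)^{-1}$.

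Under (\ref{sparse}), Lemma \ref{tail}(b) with $m=d+1$ verifies the hypothesis, and Lemma \ref{tail}(a) gives $\lambda_{n-j}\sim j\sqrt{2\log n}$.
\end{proof}

Every subsequence of ranks has a further subsequence that is central, intermediate or extreme, possibly after replacing $X$ by $-X$. Also, (\ref{sparse}) implies (\ref{mean}). Theorems \ref{central}--\ref{extreme} can therefore be combined.

\begin{corollary}\label{allranks}
Assume (\ref{sep}) and (\ref{sparse}), and fix $d$. For every sequence of integers $k$ with $0\le k<n-d$,
\[
\big(n\phi(z_{(k+j)/n})\,D_{k+j},\ 1\le j\le d\big)\tod(Z_1,\ldots,Z_d).
\]
This applies to every stationary standard normal sequence with $r_j\to0$.
\end{corollary}

For the last statement, note that $r_j\to0$ makes the count in (\ref{sparse}) $O(n)$. It also gives (\ref{sep}), because $|r_j|=1$ would force $|r_{lj}|=1$ for all $l$.

\subsection{Remarks on the Extreme Case}
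The limit in Theorem \ref{extreme} is the one found by Weissman (1978) for random samples in the Gumbel domain. For stationary normal sequences it is classical under the condition $r_j\log j\to0$ of Berman (1964), where it follows from Poisson convergence of the exceedances. When that condition fails, Mittal and Ylvisaker (1975) found other limit laws for the maximum, under regularity assumptions on $r_j$; see also Leadbetter et al.\ (1983, Chapter 6). Theorem \ref{extreme} shows that the limit law of the spacings is the same for all $r_j\to0$, regular or not. Its proof combines integration by parts with concentration of the energy, an idea familiar from Ghirlanda and Guerra (1998).

\section{Counts of Observations Around an Order Statistic}
Let $K_-(k,h)$ and $K_+(k,h)$ be the numbers of observations in $(X_{k:n}-h,X_{k:n})$ and $(X_{k:n},X_{k:n}+h)$. Then $K_+(k,h)<j$ exactly when $D_k+\cdots+D_{k+j-1}\ge h$, and similarly for $K_-$. So the joint cdf of the counts at any point involves only finitely many spacings, and our theorems apply. Assume (\ref{sep}), and fix $a,b>0$.

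Let $k$ be admissible. By Theorem \ref{general} and Lemma \ref{size}(c), $K_-(k,a/\lambda_k)$ and $K_+(k,b/\lambda_k)$ converge to independent Poisson rvs with means $a$ and $b$, and they are asymptotically independent of $X_{k:n}$. One may replace $\lambda_k$ by $n\phi(z_{k/n})$ at central ranks under (\ref{mean}), and at intermediate ranks under (\ref{sparse}).

Next let $m=n-k$ be fixed, and assume (\ref{sparse}). By Theorem \ref{extreme}, the scaled distances from $X_{k:n}$ to the observations above it converge to the order statistics of $m$ i.i.d.\ Exp($1$) rvs. Those to the observations below it converge to the birth times of an independent unit-rate Yule process with $m+1$ ancestors. Hence $K_+(k,b/\sqrt{2\log n})$ is asymptotically binomial with parameters $m$ and $1-e^{-b}$, and
\[
P\big\{K_-(k,a/\sqrt{2\log n})=i\big\}\to\binom{m+i}{i}e^{-a(m+1)}(1-e^{-a})^i,\qquad i\ge0 .
\]
These are the laws known for random samples; see Dembi\'nska et al.\ (2007), Pakes (2009), and Section 6 of Nagaraja et al.\ (2015).

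\section{Discussion}
\subsection{Examples}
The covariance matrix may have very low rank. Let $N=\lceil20\log n\rceil$, and choose $u_1,\ldots,u_n$ independently and uniformly on the unit sphere of $\mathbb R^N$. For $i\ne j$, we have $P(|\langle u_i,u_j\rangle|>1/2)\le2e^{-N/8}$ and $E\langle u_i,u_j\rangle^2=1/N$. So there are nonrandom choices for which $\rho_{ij}=\langle u_i,u_j\rangle$ satisfies (\ref{sep}) and (\ref{mean}). Theorem \ref{central} then applies to $n$ linear forms in only $N$ independent normal rvs.

Correlations need not tend to zero. Take the Riesz product $\prod_{l\ge1}(1+\cos4^lx)$ as the spectral measure. Then $r_j=2^{-a}$ if $j$ is a signed sum of $a$ distinct powers $4^l$, and $r_j=0$ otherwise. As $r_{4^l}=1/2$, the sequence is not mixing. But (\ref{sep}) holds, and the number of lags $j\le n$ with $r_j>\eta$ is at most a power of $\log n$. So Corollary \ref{allranks} applies.

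Neither side of (\ref{sep}) can simply be dropped. Let $n=2q$, let $X_1,\ldots,X_q$ be independent, and put $X_{q+i}=-X_i$. Then (\ref{sparse}) holds and no correlation between distinct observations is positive. Yet $D_{q-1}=D_{q+1}$, so the spacings around the median are not asymptotically independent.

For the other side, let $q_1=4$, $q_{l+1}=q_l^4$, and $r_j=\prod_l\cos(2\pi j/q_l)$. The spectral measure is the law of $2\pi\sum_l\pm1/q_l$ with independent fair signs. It has no atoms, so the sequence is ergodic. For $q=q_l$ we have $1-r_q=O(q^{-6})$, and hence $\max_{i\le q}|X_{q+i}-X_i|=O_P(q^{-5/2})$. When $n=2q$, every $D_k$ with $k$ odd is at most twice this maximum, and so $nD_k\topr0$. Thus Corollary \ref{ergodic} fails without its bound on the correlations.

\subsection{Other Marginals and Inferential Implications}
Let $Y_i=F^{-1}(\Phi(X_i))$, so that the $Y_i$ have a continuous cdf $F$ and a normal copula. Assume (\ref{sep}) and (\ref{mean}), and let $k/n\to p\in(0,1)$. Suppose that $F$ has a pdf $f$ that is positive and continuous at $x_p=F^{-1}(p)$. Difference quotients of $F^{-1}\circ\Phi$ tend to $\phi(z_p)/f(x_p)$ as both arguments approach $z_p$. So Theorem \ref{central}(b) holds for the $Y_i$ at such levels, with norming $nf(x_p)$. In particular, for fixed $r,s\ge1$,
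\[
nf(x_p)(Y_{k+r:n}-Y_{k-s:n})\tod Z_1+\cdots+Z_{r+s}.
\]
This is the gamma pivot for $f(x_p)$ discussed by Siddiqui (1960) and Nagaraja et al.\ (2015). The resulting confidence interval keeps its asymptotic level, and no correlation has to be estimated. The companion interval for $x_p$ has no such guarantee, since it uses the limit law of $Y_{k:n}$.

In the upper tail it is convenient to use $E_i=-\log\{1-F(Y_i)\}=-\log\{1-\Phi(X_i)\}$. Assume (\ref{sep}) and (\ref{sparse}), and let $k/n\to1$. The normal hazard rate at $x$ is asymptotic to $x$. By Lemma \ref{tail}(a), Corollary \ref{allranks} and the mean value theorem, any fixed number of consecutive rvs $(n-k)(E_{k+1:n}-E_{k:n})$ are asymptotically i.i.d.\ Exp($1$). For a Pareto marginal these are, up to a constant factor, the scaled log-spacings used to estimate the tail index.

\subsection{Concluding Remarks}
In all three cases the reciprocal scale of the spacing $D_k$ is the same quantity, the expected sum of the observations above it. Our converse concerns the central levels taken together; we have not shown that the conditions used at a single intermediate or extreme rank are necessary. The number of spacings has been held fixed throughout. It would be of interest to find the limit laws when (\ref{sep}) holds and (\ref{mean}) fails, where factor models suggest mixtures of exponential distributions.

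\end{document}
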